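# Correlation $k$-Clustering Below Factor 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation $k$-clustering asks for a partition of a graph into at most $k$ clusters that minimizes the number of cut edges plus the number of non-edges inside clusters. Derakhshan, Ghasemi, Rajaraman, Wasim and Wilson recently gave the first constant-factor approximation for general $k$, by turning an $\alpha$-approximation for the unconstrained problem into a $(1+2\alpha+\varepsilon)$-approximation. This currently gives about $3.67$, and would give $3$ even with an exact unconstrained solver.

We give a polynomial-time **$1.99$-approximation** for general $k$. The algorithm rounds the cluster LP with a constraint on the number of clusters. Its analysis charges the cost of merging surplus clusters to individual vertex pairs, and a contraction step removes the pairs on which this charge is too large. We also show that the constraint raises the integrality gap of the cluster LP from $4/3$ to at least $5/3$, and we extend the approximation scheme known for constant $k$ to all instances with boundedly many small optimal clusters.

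## 1 Introduction

In correlation clustering (CC), introduced by Bansal, Blum and Chawla [BBC04], the edges of a graph mark similar pairs and the non-edges mark dissimilar pairs. The task is to find a partition that contradicts as few marks as possible. When an application can maintain only $k$ groups, one obtains **correlation $k$-clustering** ($k$-CC), in which the partition may have at most $k$ parts.

The two problems are understood very unevenly. For CC, the factor $2$ was a long-standing barrier, because the standard LP has integrality gap at least $2$ [CGW05]. Cohen-Addad, Lee and Newman [CLN22] broke it, and the best ratio is now slightly below $4/3$ [AK27]. For $k$-CC, Giotis and Guruswami [GG06] gave a polynomial-time approximation scheme (PTAS) for constant $k$. A constant factor for general $k$ came only twenty years later, in the work of Derakhshan et al. [DGR+26].

Their algorithm solves CC first and then merges the resulting clusters into $k$ groups. An $\alpha$-approximation for CC gives ratio $1+2\alpha+\varepsilon$, which is about $11/3$ with [AK27]. No further progress on CC can push this bound below $3$. This leads to the following question.

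> *Can the factor $2$ be beaten when the number of clusters is limited?*

We show that it can. The difficulty is that rounding breaks clusters into pieces, and a limit on the number of clusters makes us pay for this twice. We pay once for the edges that are cut, and again for the non-edges created when the surplus pieces are merged. We analyze the two costs together.

### 1.1 Our Results

Let $\mathrm{OPT}$ denote the optimal cost of a clustering with at most $k$ clusters.

**Approximation for general $k$.** Our main result is proved in Section 6.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given a graph and any $k$, returns a clustering with at most $k$ clusters whose cost is at most $1.99\cdot\mathrm{OPT}$ with high probability.*

**Instances with few small clusters.** One step of the proof is an approximation scheme. It contains the PTAS for constant $k$ as the case $t=k$.

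**Theorem 2.** *Fix $t$ and $\delta,\varepsilon>0$. There is a polynomial-time $(1+\varepsilon)$-approximation for $k$-CC on instances in which some optimal solution has at most $t$ clusters of size less than $\delta\sqrt{\mathrm{OPT}}$.*

**A lower bound for the relaxation.** Without a limit on the number of clusters, the cluster LP has integrality gap exactly $4/3$ [CCL+24, AK27]. The limit makes the gap strictly larger (Section 7).

**Theorem 3.** *The cluster LP for $k$-CC has integrality gap at least $5/3$.*

We do not close the interval between $5/3$ and $1.99$. The exponent in the running time of Theorem 1 is a very large constant.

### 1.2 Related Work

**Correlation clustering.** The problem is APX-hard [CGW05]. Pivoting and its analysis by triangles are due to Ailon, Charikar and Newman [ACN08]. Cao et al. [CCL+24] introduced the cluster LP. We use their cluster-based rounding, which builds on [KT02, CLLN23], their idea of giving each pair a budget, and their gap instance.

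Adding a nonnegative quadratic form to a triangle analysis appears in [CCL+24] and in the work of García-Soriano and Schohn [GS26]. The latter also solve the cluster LP by approximate dual separation, which is the route we take. Azizeddin and Kipouridis [AK27] use a shared random threshold in the pivot step and modify the fractional solution while rounding. Our contraction has both features, although it outputs a fractional solution rather than clusters.

**Correlation $k$-clustering.** Karpinski and Schudy [KS09] sped up the PTAS for constant $k$. Derakhshan et al. [DGR+26] also study the random-order online problem, which we do not treat. We use their water level for merging, and their PTAS for disjoint cliques, which follows [AAWY98]. First allowing $k+O(1)$ clusters and then removing the surplus is a strategy that Li and Svensson [LS16] introduced for $k$-median.

## 2 Technical Overview

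Let $G=(V,E)$ have $n$ vertices. The cost $\mathrm{Cost}(R)$ of a clustering $R$ is the number of edges between clusters plus the number of non-edges inside clusters. Instances with $\mathrm{OPT}=0$ are easy to recognize and solve, so we assume $\mathrm{OPT}\ge1$. We may assume that $\mathrm{OPT}$ is known, by trying all values. We write $\bar x=1-x$ and $x_+=\max\{x,0\}$.

**The cluster LP.** A *$k$-cover* gives weights $z_S\ge0$ to nonempty sets $S\subseteq V$ so that
$$\sum_{S\ni v}z_S=1\quad(v\in V),\qquad \sum_S z_S\le k.$$
The *length* of a pair is $x_{uv}=1-\sum_{S\ni u,v}z_S$. It equals the weight of the sets that contain $u$ but not $v$, so lengths satisfy the triangle inequality. The LP minimizes
$$\mathrm{Cost}(z)=\sum_{uv\in E}x_{uv}+\sum_{uv\notin E}\bar x_{uv}.$$

### 2.1 Rounding and Merging

Cluster-based rounding gives each set $S$ a Poisson clock of rate $z_S$. Whenever the clock rings, the unassigned vertices of $S$ form a *piece*. Let
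$$h(x)=\frac{x\bar x}{1+x}.$$
A pair of length $x$ is separated with probability $2x/(1+x)=x+h(x)$, and stays together with probability $\bar x-h(x)$.

There may be far more than $k$ pieces. In Section 3 we show that merging them into $k+O(1)$ clusters costs essentially at most $\sum_{uv}\mu(x_{uv})$, where
$$\mu(x)=h(x)\left(\frac38+\frac{13}8\max\Big\{\frac12,\frac1{1+2x}\Big\}\right).$$
An edge or non-edge of length $x$ is therefore charged, respectively,
$$F^+(x)=x+h(x)+\mu(x),\qquad F^-(x)=\bar x-h(x)+\mu(x).$$
Let $F(z)$ be the sum of these charges over all pairs. Since $h\le\mu\le2h$, we have $\mathrm{Cost}(z)\le F(z)$.

### 2.2 Contracting Short Pairs

A non-edge is charged less than $1.1$ times its LP cost, and an edge of length $1/2$ about $1.73$ times. Short edges are charged up to $4$ times their LP cost.

We deal with them before rounding, by letting a vertex $u$ copy the set memberships of a nearby vertex $w$. This makes $x_{uw}=0$ and does not increase $\sum_Sz_S$. It also disturbs the other pairs at $u$. Section 4 gives a pivoting procedure that balances these effects and produces a $k$-cover $z'$ with $F(z')\le1.9887\,\mathrm{Cost}(z)$.

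### 2.3 Using at Most $k$ Clusters

If the optimum has many small clusters, merging a few of them is almost free. We can then run the algorithm with a slightly smaller $k$. Otherwise every constant-factor solution differs from the optimum on only $O(\sqrt{\mathrm{OPT}})$ vertices, and a convex program repairs it (Section 5).

### 2.4 Preliminaries

**Fact 2.1** (Mecke equation and Poincaré inequality [LP17, Theorems 4.1 and 18.7]). Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\Lambda$. For measurable $\phi\ge0$ and bounded measurable $Z$,
$$\mathbb E\sum_{\xi\in\Pi}\phi(\xi,\Pi-\xi)=\int\mathbb E\,\phi(\xi,\Pi)\,d\Lambda(\xi),\qquad \mathrm{Var}\,Z\le\int\mathbb E\big(Z(\Pi+\xi)-Z(\Pi)\big)^2d\Lambda(\xi).$$

For a list $P=(p_i)$ of piece sizes, let $M_m(P)$ be the minimum, over assignments of the pieces to $m$ bins, of $\sum p_ip_j$ over the pairs $i<j$ that share a bin. Merging pieces according to an assignment raises the clustering cost by at most this sum.

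**Fact 2.2** ([DGR+26, Lemma 3.4 and Theorem 1]). For positive integer sizes given in unary, there is a PTAS for $M_m(P)$. There is also a polynomial-time $8$-approximation for $k$-CC, obtained by applying their reduction to the deterministic $3$-approximation of [vZW09].

## 3 Bounding the Cost of Merging

We bound $M_m$ through the dual of its fractional relaxation.

**Definition 3.1.** A *price pair* $(f,\lambda)$ consists of $\lambda\ge0$ and $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$, such that every finite list of sizes satisfies
$$\sum_if(p_i)\le\lambda+\sum_{i<j}p_ip_j.\tag{1}$$
We call $\sum_{i<j}p_ip_j$ the cost of the list. For $H>0$, *scaling by $H$* gives another price pair, $(H^2f(\cdot/H),H^2\lambda)$.

### 3.1 The Expected Price of the Pieces

**Lemma 3.2.** *Let $\nu$ be a finitely supported measure on $(0,1]$. Put $D_1=\int p\bar p\,d\nu$ and $D_2=\int p^2\bar p\,d\nu$. Every price pair satisfies*
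$$\int\big(f(p)-\lambda p\big)\,d\nu\le\frac3{16}D_1+\frac{13}{16}\max\{D_2,D_1/2\}.$$

*Proof.* We have $D_2-D_1/2=\int p\bar p(p-\frac12)\,d\nu$. Pair off mass on which this integrand is negative with mass on which it is positive. This writes $\nu$ as a sum of two kinds of measures:

- *balanced* measures, supported on two points $p<\frac12<q<1$ and satisfying $D_2=D_1/2$;
- point masses, on which $D_2-D_1/2$ is either always nonnegative or always nonpositive.

Both sides of the claim are additive over this decomposition and homogeneous in $\nu$. We may thus assume that $\nu$ is a single summand with $\int p\,d\nu=1$.

We construct a random list that contains $\nu(\{p\})$ pieces of each size $p$ in expectation. By (1), it suffices to bound its expected cost. If its total size has variance $\sigma^2$, the expected cost is $(D_1+\sigma^2)/2$.

To add a fractional number $j$ of pieces, we add $\lfloor j\rfloor$ or $\lceil j\rceil$ of them with mean $j$. This number has variance at most $1/4$. The expected number of pairs among these pieces is zero for $j\le1$, and is always at most $j(j-\frac34)_+/2$.

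*Point masses.* For a mass at $p\ge\frac12$, a list of $1/p$ pieces costs $p\bar p=D_2\le D_1$. For $p<\frac12$ it has $\sigma^2\le p^2/4\le\frac3{16}\bar p=\frac3{16}D_1$. Both bounds suffice.

*Balanced measures.* We must achieve cost $\frac{19}{32}D_1$. Put
$$\alpha=\bar q(2q-1),\quad\beta=\bar p(2\bar p-1),\quad N=\alpha+\beta,\quad u=q-p.$$
The small pieces have expected total size $w=\alpha/N$. The expected number of large pieces is $\theta=\beta/(qN)$. Direct calculation gives
$$D_1=\frac{2\bar p\bar qu}N,\qquad1-\theta=\frac{\bar q(q-\bar p)(2u+1)}{qN}.$$

Suppose first that $q\ge\bar p$, so that $\theta\le1$. Take one large piece with probability $\theta$. In either outcome, add small pieces up to expected total size $1$. Then $\sigma^2\le\theta\bar q(q-\bar p)+(1-\theta)p^2/4$, so
$$\frac{\sigma^2}{D_1}\le\frac{q-\bar p}{2qu}\Big(2\bar p-1+\frac{(2u+1)p^2}{4\bar p}\Big)\le\frac{u+(2u+1)p}{8q}\le\frac3{16}.$$
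The second inequality uses $(q-\bar p)+(2\bar p-1)=u$ and $p\le\bar p$. The third uses $u+p=q$ and $4up\le q^2\le q$.

Suppose now that $q<\bar p$, so that $1<\theta<2$. With probability $\theta-1$, take two large pieces. Otherwise take one large piece and small pieces of expected total size
$$\frac w{2-\theta}=\frac{q\bar q}{2q\bar q+\beta}\le\frac{q\bar q}{\bar p}=p+\frac{(\bar p-q)u}{\bar p}.$$
Here we used $q\bar q\ge p\bar p$. Pairs involving a large piece cost $(\theta-1)q^2+qw=q\bar q$. Pairs of small pieces cost at most $\frac w2\big(\frac{(\bar p-q)u}{\bar p}+\frac p4\big)$. We also have
$$\frac{q\bar q}{D_1}=\frac12+\frac{(q-\frac12)(\bar p-q)}{\bar p},\qquad\frac w{D_1}=\frac{q-\frac12}{\bar pu}\le\frac1{2\bar p}.$$
Since $(q-\frac12)(\bar p-q)\le(\bar p-\frac12)^2/4$, the expected cost divided by $D_1$ is at most
$$\frac12+\frac1{\bar p}\left[\frac{(\bar p-\frac12)^2}4\Big(1+\frac1{2\bar p}\Big)+\frac{1-\bar p}{16}\right].$$
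The bracket is convex in $\bar p$ and is at most $3\bar p/32$ at both $\bar p=\frac12$ and $\bar p=1$. This completes the proof. ∎

Let $R$ be the partition into pieces obtained by cluster-based rounding of a $k$-cover $z$. Let $S_t$ be the set of vertices of $S$ that are unassigned at time $t$, and put $Z_f=\sum_{C\in R}f(|C|)$.

**Lemma 3.3.** *Every price pair satisfies $\mathbb EZ_f-\lambda k\le\sum_{uv}\mu(x_{uv})$.*

*Proof.* By Fact 2.1, $\mathbb EZ_f=\sum_Sz_S\int_0^\infty\mathbb Ef(|S_t|)\,dt$. Fix $S$. For $p>0$, let $\nu(\{p\})$ be the expected time during which $|S_t|=p|S|$.

A set $J\subseteq S$ lies in $S_t$ with probability $e^{-t\Phi(J)}$, where $\Phi(J)$ is the weight of the sets that meet $J$. Hence $\int p^j\,d\nu$ is the mean of $1/\Phi$ over $j$ independent uniform vertices of $S$. Write $D(x)=x/(1+x)$. We obtain $\int p\,d\nu=1$ and $D_1=\mathbb E_{u,v\in S}D(x_{uv})$.

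If the two shortest pairs of a triple have lengths $a\le b$, then $1-1/\Phi\le D(a+b)$. Let $W(x)=\max\{\frac32D(x),D(2x)\}$. We claim that
$$3D(a+b)\le W(a)+2W(b).$$
If $b\le\frac12$, put $A=1+2a$ and $B=1+2b$. Then
$$D(2a)+2D(2b)-3D(a+b)=\frac{(B-A)(2A-B)}{AB(A+B)}\ge0.$$
If $b\ge\frac12$, then $3D(a+b)-3D(b)=\frac{3a}{(1+b)(1+a+b)}\le D(2a)$. This proves the claim.

Since $W$ is increasing, averaging over triples gives $D_1+D_2=1-\int p^3d\nu\le\mathbb E_{u,v}W(x_{uv})$. Also $W-D\ge D/2$, so $\max\{D_2,D_1/2\}\le\mathbb E_{u,v}(W-D)(x_{uv})$. Lemma 3.2, applied to the pair scaled by $1/|S|$, now yields
$$\int_0^\infty\mathbb Ef(|S_t|)\,dt-\lambda\le\sum_{(u,v)\in S^2}\Big(\frac3{16}D+\frac{13}{16}(W-D)\Big)(x_{uv}).$$
Multiply by $z_S$ and sum over $S$. Each unordered pair receives weight $2\bar x_{uv}$ and therefore contributes $\mu(x_{uv})$. ∎

**Lemma 3.4.** *If $f$ is nondecreasing and $L$-Lipschitz with $f(0)=0$, then $\mathrm{Var}\,Z_f\le12L^2\,\mathrm{Cost}(z)$.*

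*Proof.*Add a ring of $S$ at time $t$. This creates the piece $C=S_t$ and removes its vertices from their old pieces. Let $\Delta$ be the change in $Z_f$. Clearly $|\Delta|\le L|C|$. Comparing $C$ with the old piece $R(v)$ of any $v\in C$ also gives $|\Delta|\le2L|C\triangle R(v)|$. Hence
$$\Delta^2\le2L^2\sum_{v\in C}|C\triangle R(v)|.$$

Take expectations and integrate over $(S,t)$. Consider an ordered pair $(v,u)$ of length $x$. It can contribute only while both vertices are unassigned, which lasts for expected time $1/(1+x)$.

- The event $v\in C$, $u\in C\setminus R(v)$ has total weight $\bar x\cdot\frac1{1+x}\cdot\frac{2x}{1+x}$.
- The event $v\in C$, $u\in R(v)\setminus C$ has total weight $x\cdot\frac1{1+x}\cdot\frac{\bar x}{1+x}$.

Fact 2.1 gives $\mathrm{Var}\,Z_f\le12L^2\sum_{uv}x_{uv}\bar x_{uv}\le12L^2\,\mathrm{Cost}(z)$. ∎

### 3.2 From Prices to Assignments

Suppose $P$ has more than $m$ pieces. Following [DGR+26], define the *water level* $a>0$ by $\sum_i\min\{p_i,a\}=ma$.

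In an optimal assignment to $m$ bins, every piece of size at least $a$ is alone. Otherwise some bin has load below $a$, and moving a companion of that piece there lowers the cost. Capping all sizes at any $H\ge a$ therefore leaves $M_m$ unchanged. Capping at $a$ and applying Cauchy–Schwarz to the loads gives
$$M_m(P)\ge\frac12\sum_{p_i<a}p_i(a-p_i),\qquad M_k(P)\ge\frac{(m-k)a^2}2\quad(k<m).\tag{2}$$

**Lemma 3.5.** *For each $\varepsilon\in(0,\frac1{16})$ there are an integer $t$ and a finite family $\mathcal F$ of price pairs, with nondecreasing $3$-Lipschitz functions, for which the following holds. Suppose $P$ has more than $m\ge k+2t$ pieces, and let $H$ be the power of two in $[a,2a)$. Then some member of $\mathcal F$, scaled by $H$, is a pair $(f,\lambda)$ with*
$$M_m(P)\le(1+O(\varepsilon))\Big(\sum_if(p_i)-\lambda k\Big).$$

*Proof.* Rescale so that $H=1$, and cap the sizes at $1$. Group the pieces smaller than $\varepsilon$ into lumps of size in $[\varepsilon,2\varepsilon)$. A possible leftover lump gets its own bin. By (2), these pieces have total size at most $8M_m$, so pairs inside lumps cost at most $8\varepsilon M_m$.

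Round the remaining objects up to the grid $\Gamma=\{\varepsilon(1+\varepsilon)^i:i\ge0\}\cap(0,1+\varepsilon]$. Let $n_q$ be the number of objects of size $q$. Their total size is at most $(1+\varepsilon)m\le3(m-t)$.

A *configuration* is a possibly empty multiset over $\Gamma$ of total size at most $5$. Consider the LP that chooses configurations of total weight $m-t$, using each size $q$ exactly $n_q$ times, at minimum cost. Greedy assignment shows that it is feasible.

Round a basic optimum down. At most $5(|\Gamma|+1)/\varepsilon$ objects remain, and each gets its own bin. For $t=\lceil5(|\Gamma|+1)/\varepsilon\rceil+1$, it follows that $(1-8\varepsilon)M_m$ is at most the LP value.

By duality, this value is $\sum_qn_q\gamma_q-\lambda_0(m-t)$, where $(\gamma,\lambda_0)$ is a vertex of the polyhedron defined by (1) for all configurations. This polyhedron depends only on $\varepsilon$, and the empty configuration gives $\lambda_0\ge0$.

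Some configuration in the primal support has size at most $3$, and its dual constraint is tight. Adding an object $q$ to it shows that $\gamma_q\le3q$. Removing objects one at a time then shows that (1) holds for *all* lists over $\Gamma$.

Let $\hat f$ be the least nondecreasing concave function with $\hat f(0)=0$ and $\hat f(q)\ge\gamma_q$ on $\Gamma$. It is $3$-Lipschitz. Setting $\gamma_0=0$, each value $\hat f(p)$ is the mean of $\gamma_q$ for some random $q\in\Gamma\cup\{0\}$ with mean at most $p$. Making these choices independently in (1) shows that $(\hat f,\lambda_0)$ is a price pair.

Finally, subadditivity gives $\sum_qn_q\gamma_q\le\sum_i\hat f((1+\varepsilon)p_i)$. We take $\mathcal F$ to consist of the pairs $(\hat f,\lambda_0)$ that arise in this way, scaled by $1/(1+\varepsilon)$. ∎

## 4 Contracting the Fractional Solution

**Lemma 4.1.** *Given a $k$-cover $z$, one can find in polynomial time a $k$-cover $z'$ with $F(z')\le1.9887\,\mathrm{Cost}(z)$.*

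### 4.1 The Contract Algorithm

Define
$$\rho(x)=(0.55-x)_+,\qquad\kappa(x)=\min\{1,2.5\bar x\}.$$
Every vertex $u$ has a *position* $\pi(u)$, initially $u$, and starts out *active*. While active vertices remain, perform the following round.

1. Choose a uniformly random active pivot $w$ and a uniform $U\in(0,1]$.
2. *Move* every active $u$ with $U\le\rho(x_{uw})$, by setting $\pi(u)=w$.
3. *Freeze* $w$, all its active neighbors, and every active non-neighbor $u$ with $U\le\kappa(x_{uw})$. These vertices are no longer active.

A moved vertex is always frozen in the same round. At the end, replace each set $S$ by $\pi^{-1}(S)$ and discard empty sets. The result is a $k$-cover $z'$ with $x'_{uv}=x_{\pi(u)\pi(v)}$.

### 4.2 Definitions and Notation

The analysis uses three more functions on $[0,1]$:
$$c(x)=\frac{4.4x}{1+2.5x}-0.2x,\qquad g(x)=1.5\,x\rho(x),$$
$$\eta(x)=\min\{0.45(x-0.375)_+,\ 0.12,\ 0.8\bar x\}.$$
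The function $c$ is increasing, concave and subadditive, with $c'(x)=4.4/(1+2.5x)^2-0.2$. Put $e(x)=c(x)-2x$. We have $c<1.06$, $e\le0.151$ and $g\le0.1135$.

The tangents to $c$ at $0.4$, $0.6$ and $0.7$ give
$$c(x)\le\min\{0.44+0.9x,\ \ 0.6336+0.504x,\ \ 0.713+0.382x\}.\tag{3}$$
We also use
$$(1-\rho(x))\,c(x)=1.68x-0.2x^2+0.05\,c(x)\qquad(x\le0.55),\tag{4}$$
$$0.45\bar x\ge0.18\,\kappa(x)+1.1\,x\rho(x).\tag{5}$$
For $x\le0.55$, inequality (5) reads $0.27-1.055x+1.1x^2\ge0$, and this quadratic has negative discriminant. For larger $x$ it is immediate.

**Claim 4.2.** $1.0057\,F^+(x)\le c(x)$ and $1.0057\,F^-(x)\le\min\{1.1\bar x,1.01\}$.

*Proof.* After clearing denominators, $1.006F^+\le c$ becomes
$$0.704-2.906x+2.953x^2+3.545x^3\ge0\quad(x\le\tfrac12),$$
$$15.894-49.951x+39.785x^2\ge0\quad(x\ge\tfrac12).$$
The second has negative discriminant. The first is clear for $x\le0.2$. For $x\ge0.2$, replacing $x^3$ by $0.2x^2$ leaves a quadratic with negative discriminant.

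Next, $F^-\le\bar x+h\le1$. Also $F^-\le\frac{35}{32}\bar x$. This is immediate for $x\ge\frac12$, and for $x\le\frac12$ it reduces to $46x^2-23x+3\ge0$. ∎

Give each pair a *budget* that depends on its state and on the length $x$ between the current positions of its ends.

| | both ends active | one end frozen | both ends frozen |
|---|---|---|---|
| edge | $2x$ | $c(x)+\eta(x)$ | $c(x)$ |
| non-edge | $2\bar x$ | $1.1\bar x+0.45\bar x$ | $\min\{1.1\bar x,\,1.01\}$ |

We call the terms $\eta(x)$ and $0.45\bar x$ *reserves*. The total budget starts at $2\,\mathrm{Cost}(z)$ and, by Claim 4.2, ends at no less than $1.0057F(z')$.

We will show that a round does not increase the expected total budget. A round has $O(n^2)$ distinct outcomes, so we can choose the best one deterministically. Since $2/1.0057<1.9887$, Lemma 4.1 follows.

### 4.3 Pairs with a Frozen End

Fix a frozen vertex $v$ and active vertices $u,w$ with $x_{uw}=d$. Add the expected change for $uv$ under pivot $w$ to the expected change for $wv$ under pivot $u$. It suffices to show that this sum is nonpositive.

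If $uv$ and $wv$ are both edges or both non-edges, the effects of the two moves cancel, once we bound the final non-edge budget by $1.1\bar x$. Only released reserves remain. This also covers $u=w$.

Otherwise, let the edge have length $a$ and the non-edge length $b$. If $\rho(d)=0$, nothing moves. If $\rho(d)>0$, both reserves are released, and we need
$$\rho(d)\big(c(b)-c(a)+1.1(b-a)\big)\le\eta(a)+0.45\bar b.\tag{6}$$
By the triangle inequality and the monotonicity of $\rho$, we may assume $0\le d=b-a<0.55$.

Let $K(a)=0.713+0.382a-c(a)$, which is convex and nonnegative, and write $r=\rho(d)$. By (3), the left side of (6) minus $0.45\bar b$ is at most
$$0.45(a-0.45)+r\big(K(a)+0.3651-1.482r\big)\le0.45(a-0.45)+\frac{(K(a)+0.3651)^2}{5.928}.$$
The last expression is convex in $a$. It is negative at $a=0$, and at $a=0.375$, where $K<0.08$. For $a\ge0.375$ we have $K(a)\le K(0.375)$. The expression is therefore at most $0.45(a-0.375)_+$.

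The other two terms in the definition of $\eta$ matter only for $a>0.64$ and $a>0.85$, respectively. The left side of (6) is at most $(1.1+c'(a))\,d\rho(d)$. In the first range this is at most $1.551\cdot0.275^2<0.12$. In the second it is at most $1.351\cdot0.55\,\bar a\le0.8\bar a$. This proves (6).

### 4.4 Pairs with Two Active Ends

Let $\Delta(w;u,v)$ be the expected change in the budget of $uv$ when the pivot is $w$. Regard $uu$ as an edge of length $0$. Set $g_{uv}=g(x_{uv})$ for edges and $g_{uv}=-0.6\,\kappa(x_{uv})$ for non-edges.

Since $\sum_w(\sum_ug_{wu})^2\ge0$, with sums over active vertices, it suffices to prove the following.

**Lemma 4.3.** *For any three active vertices, not necessarily distinct,*
$$T:=\sum_{\mathrm{cyclic}}\big(\Delta(w;u,v)+g_{wu}g_{wv}\big)\le0.$$

*Proof.* We distinguish cases by the number of edges in the triple. A subscript on $c,\rho,\kappa,g$ denotes evaluation at the corresponding length.

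**Case 1: three edges.** Let the lengths be $d_1\le d_2\le d_3$. Every pivot freezes all three vertices. Summing over the pivots gives
$$T=(1-\rho_2)(c_1+c_2)+(1+\rho_2-2\rho_3)c_3-2(d_1+d_2+d_3)+Q,\tag{7}$$
where $Q=g_1g_2+g_1g_3+g_2g_3$.

If $d_2\ge0.55$, then $T\le0.151+2e(0.55)<0$, because $e(0.55)<-0.191$. So assume $d_2<0.55$. Put $s=d_1+d_2$, and view (7) as a function of $d_3\in[d_2,s]$.

This function decreases for $d_3>0.55$. For $d_3<0.55$, identity (4) shows that its derivative is at least
$$\varphi(d_3)+g'(d_3)(g_1+g_2),\qquad\text{where }\varphi(d)=c(d)+0.05c'(d)-0.4d-0.32.$$
We have $\varphi'(d)=4.4(1+2.5d)^{-2}-1.1(1+2.5d)^{-3}-0.6$. This is positive on $[0,0.55]$ and exceeds $2$ on $[0,0.05]$. Moreover $\varphi(0)=-0.11$, $\varphi(0.05)>0$ and $\varphi(0.275)>0.23$. The term with $g'$ is nonnegative up to $0.275$ and at least $-0.19$ afterwards.

If $d_3\ge0.05$, replacing $d_3$ by $\min\{s,0.55\}$ therefore does not decrease $T$. If $d_3<0.05$, then $s<0.1$ and $d_3\ge s/2$, so the replacement decreases $T$ by at most $s(0.11-s)/2$.

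*Sub-case $d_3=0.55\le s$.* Here
$$T\le e(d_1)+e(d_2)-0.191-\rho_2(c_1+c_2-c_3)+0.013.$$
If $d_2\ge0.4$, then $e(d_2)\le0$, and so $T<0$. Otherwise $\rho_2\ge0.15$, and concavity gives
$$e(d_1)+e(d_2)\le2e(0.275)<0.225,\qquad c_1+c_2-c_3\ge c(0.15)+c(0.4)-c(0.55)>0.34.$$
Again $T<0$.

*Sub-case $d_3=s\le0.55$.* Here
$$T=2(0.45+s)c(s)-4s+\frac{0.45+d_2}{1+2.5d_2}\cdot\frac{d_1d_2}{1+2.5d_1}\cdot\frac{11(2+2.5s)}{1+2.5s}+Q.$$
Let $\tau=\sqrt{1+2.5s}$. The first fraction decreases in $d_2$, so it is at most its value at $s/2$. The second fraction has maximum $s^2/(1+\tau)^2$ subject to $d_1+d_2=s$. With $u=\tau-1\in[0,0.55]$, we obtain for $s>0$
$$\frac{T-Q}s\le\frac{0.44}{\tau^2}-0.5-0.16\tau^2+\Big(\frac{2.2}{\tau^2}+1.76\Big)\frac{\tau-1}{\tau+1}=-0.1-\frac{0.08\,(3-12u+8u^2+11u^3+12u^4+2u^5)}{\tau^2(\tau+1)}.$$
The polynomial in $u$ is convex. At $u=1/3$ it exceeds $0.45$ and has slope in $(-1.1,0)$, so it is positive on $[0,0.55]$. Thus $T\le Q-0.1s$.

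Since $g$ is concave on $[0,0.55]$,
$$\frac Qs\le\frac{g(s/2)^2+2g(s/2)g(s)}s=0.75s(0.55-0.5s)(2.0625-3.375s).$$
On $[0,0.55]$ this cubic is at most $0.851s$, and its maximum, near $s=0.252$, is below $0.098$. Hence $T\le0$. For $s<0.1$ we even get $T\le-s(0.1-0.851s)\le-s(0.11-s)/2$, which pays for the decrease allowed above.

**Case 2: two edges.** Let the edges have lengths $a\le d$ and the non-edge length $b$. Put $s=a+d\ge b$.

When the common end of the edges is the pivot, the budget of the non-edge changes by at most
$$-0.9\bar b+1.1(a\rho_a+d\rho_d)-0.09\rho_d.$$
The last term comes from the cap $1.01$, which applies when both ends move.

The other two pivots contribute $e(a)+e(d)+M(\rho_b)$ plus reserves, where
$$M(r)=(\rho_d-r)_+c_b+(r-\rho_d)_+c_d-\max\{\rho_d,r\}c_a+(\rho_a-r)_+c_b+(r-\rho_a)_+c_a-\max\{\rho_a,r\}c_d.$$
The function $M$ is nonincreasing, since $c_d\le c_a+c_b$. Therefore
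$$M(\rho_b)\le M(\rho_s)=(\rho_a+\rho_d-2\rho_s)c_b-\rho_ac_a-\rho_dc_d-(\rho_a-\rho_d)(c_d-c_a).$$
Because $c'\ge0.58$ on $[0,0.55]$, we have $c_d-c_a\ge0.58(\rho_a-\rho_d)$. Completing the square gives
$$-0.09\rho_d-(\rho_a-\rho_d)(c_d-c_a)\le-0.045(\rho_a+\rho_d)+0.001.$$

The expected reserve of the edge of length $a$ is at most
$$(1-\kappa_b)\eta(a)+(\rho_d-\kappa_b)_+\eta(b)\le(1-\kappa_b)\big(\eta(a)+\rho_d^2/8\big).$$
Here we used $\eta(b)\le0.32\kappa_b$, and $(\rho-\kappa)\kappa\le\frac38\rho^2(1-\kappa)$ for $\rho\le0.55$, which follows from the discriminant in $\kappa$. The other edge is symmetric. The products $g_{wu}g_{wv}$ contribute at most $\sum_{x\in\{a,d\}}(g_x^2/2-0.6\kappa_bg_x)$.

Finally, (3) gives $c_b\le0.9422\kappa_b+1.095(1-\kappa_b)$. Collecting terms,
$$T\le\sum_{x\in\{a,d\}}\big(\kappa_bA(x)+(1-\kappa_b)B(x)\big)-0.9\bar b-1.88\rho_s+0.001,\tag{8}$$
where, with all functions evaluated at $x$,
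$$A=(1-\rho)c-2x+\rho\,(1.1x+0.8972)+g^2/2-0.6g,$$
$$B=(1-\rho)c-2x+\rho\,(1.1x+1.05)+g^2/2+\rho^2/8+\eta.$$
We claim that
$$A(x)\le0.6115-1.44x,\qquad A(x)\le0.554-1.28x,\qquad B(x)\le0.7195-1.44x.\tag{9}$$
For $x\ge0.55$, these follow from $c\le0.6336+0.504x$ and $\eta\le0.0859+0.056x$.

For $x\le0.55$, use (4), then $c\le0.44+0.9x$ and $g^2/2\le\min\{0.057g,\,0.0065\}$. This gives
$$A\le0.5155-1.015x-0.485x^2,\qquad B\le0.644-0.857x-1.175x^2+0.45(x-0.375)_+.$$
So (9) reduces to the nonnegativity of four quadratics, each of which has negative discriminant:
$$0.096-0.425x+0.485x^2,\qquad0.0385-0.265x+0.485x^2,$$
$$0.0755-0.583x+1.175x^2,\qquad0.24425-1.033x+1.175x^2.$$

Now substitute (9) into (8), using $1-s\le\bar b$. If $b\ge0.6$, then $\kappa_b=2.5\bar b$, and
$$T\le1.44(1-s)-0.216\kappa_b-0.9\bar b\le0.$$
If $b\le0.6$, then $\kappa_b=1$, and the second bound on $A$ gives $T\le0.38(0.55-s)-1.88\rho_s\le0$.

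**Case 3: one edge.** Let the edge have length $x$ and the non-edges lengths $a\le b$.

First take the two ends of the edge as pivots. Moves along the edge exchange the lengths $a$ and $b$, so their effects cancel. The other moves shorten the non-edges by at most $a\rho_a+b\rho_b$ in expectation. For each value of $U$, the two reserves total at most $0.45(\bar a+\bar b)$, and they vanish if $U\le\kappa_b$. By (5), these pivots contribute at most
$$-0.45(1+\kappa_b)(\bar a+\bar b)+1.1(a\rho_a+b\rho_b)\le-0.18(1+\kappa_b)(\kappa_a+\kappa_b).$$
The products $g_{wu}g_{wv}$ contribute at most $0.36\kappa_a\kappa_b$.

Put $\psi=e+\eta$ and $K=1.18-c(x)>0$. The third pivot contributes at most $\kappa_a\psi(x)+(\rho_a-\rho_b)K$. Hence
$$T\le\kappa_a(\psi(x)-0.18)+(\rho_a-\rho_b)K-0.18\kappa_b^2.$$
We have $\psi\le0.151$, so we are done if $\rho_a=\rho_b$.

Otherwise $\kappa_a=1$, and $b-a\le x$ gives $\rho_a-\rho_b\le x-0.4(1-\kappa_b)$. Maximizing over $\kappa_b$ yields
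$$T\le\psi(x)-0.18+K\,(x-0.4+2K/9).$$
The last factor has slope in $(0,1)$ as a function of $x$, and it is negative at $x=0.25$. This settles $x\le0.25$. For $x\ge0.25$ we have $K\le0.554$ and $\psi(x)\le0.127-0.53(x-0.25)$. Thus $T\le-0.053+0.024(x-0.25)<0$.

**Case 4: no edges.** Let the lengths be $d_1\le d_2\le d_3$, and let $\{i,j,l\}=\{1,2,3\}$. Without moves, the pair of length $d_i$ contributes at most
$$\big(-0.9\max\{\kappa_j,\kappa_l\}+0.45|\kappa_j-\kappa_l|\big)\bar d_i=-0.45(\kappa_j+\kappa_l)\bar d_i.$$

Moves do not increase the total reserve. The only pair that can shrink while acquiring a reserve is the longest one, which shrinks from $d_3$ to $d_2$. For the same $U$, the middle pair acquires a reserve and grows from $d_2$ to $d_3$.

As in (7), the expected total shrinkage is $\rho_2(d_1+d_2-d_3)+2\rho_3d_3\le\sum_i\rho_id_i$. It vanishes unless $\rho_2>0$, and in that case $\kappa_1=\kappa_2=1$. Therefore
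$$T\le\sum_i(\kappa_j+\kappa_l)\big(1.1\rho_id_i-0.45\bar d_i+0.18\kappa_i\big),$$
which is nonpositive by (5). ∎

## 5 Solving the Relaxation

### 5.1 Local Improvement

The next lemma is used both to solve the LP and to prove Theorem 2. Its sampling step is Maurey's argument, which Barman [Bar15] used for quadratic optimization.

**Lemma 5.1.** *Fix $C,\varepsilon>0$. Suppose we are given a graph, an integer $N\ge1$, a labeling $R:V\to[m]$ with $\mathrm{Cost}(R)\le CN^2$, and label costs $b(v,j)\in\mathbb Q\cup\{\infty\}$. Write $b(X)=\sum_vb(v,X(v))$. In polynomial time we can find a labeling $X$ with*
$$\mathrm{Cost}(X)+b(X)\le\mathrm{Cost}(X^*)+b(X^*)+\varepsilon N^2$$
*for every labeling $X^*$ that differs from $R$ on at most $N$ vertices.*

*Proof.* View labelings as $n\times m$ zero-one matrices. Write the adjacency matrix as $RR^{\top}-I+H$, so that $\mathrm{tr}\,H^2\le2CN^2$. With $J$ the all-ones matrix, put
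$$Q(X)=|E|+\tfrac n2+\mathrm{tr}\,X^\top\big(\tfrac12J-RR^\top-H\big)X.$$
On labelings, $Q$ equals $\mathrm{Cost}$. For a row-stochastic $X$, rounding the rows independently has expected cost $Q(X)-\frac12\sum_v(1-\|X_v\|^2)\le Q(X)$. This rounding can be derandomized by conditional expectations.

Let $\delta=\varepsilon/4$ and $B=RR^\top+H^2/(4\delta N)$. For any matrix $Y$, define
$$Q_Y(X)=Q(X)+\delta N\|X-R\|_F^2+\mathrm{tr}\,(X-Y)^\top B(X-Y).$$
Then $Q_Y\ge Q$. Moreover $Q_Y$ is convex, because $H\preceq\delta NI+H^2/(4\delta N)$. We can therefore minimize $Q_Y+b$ over row-stochastic matrices in polynomial time, and round the result.

It remains to find a $Y$ for which the two added terms are small at $X^*$. The first is at most $2\delta N^2=\varepsilon N^2/2$.

The difference $X^*-R$ is a sum of $N'\le N$ single-vertex changes. Sample $r$ of them independently and uniformly, and let $Y-R$ be $N'/r$ times their sum. Then $\mathbb EY=X^*$, and the expectation of the second term is at most
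$$\frac{2N}r\sum_{v\text{ changed}}B_{vv}\le\frac{(2+C/\delta)N^2}r.$$
This is at most $\varepsilon N^2/2$ for a suitable constant $r$. We try all values of $N'$ and all $(nm)^r$ sequences of changes, and keep the best result. ∎

### 5.2 Computing a $k$-Cover

**Lemma 5.2.** *For fixed $\varepsilon\in(0,1)$, a $k$-cover with polynomial support and cost at most $(1+2\varepsilon)\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Let $E[S]$ be the set of edges inside $S$, and define
$$\gamma(S)=\binom{|S|}2-2|E[S]|+\frac12\sum_{v\in S}\deg v.$$
This counts the non-edges inside $S$ plus half of the edges leaving $S$, so $\mathrm{Cost}(z)=\sum_Sz_S\gamma(S)$.

We first give a procedure that, for any $q\in\mathbb Q^V$, finds a set $S$ with
$$\gamma(S)-q(S)\le(1+\varepsilon)\gamma(S^*)-q(S^*)\quad\text{for all nonempty }S^*.\tag{10}$$
Write $s=|S^*|$ and $\gamma=\gamma(S^*)$. The procedure tries all the guesses below and returns the best set found.

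*Case $\gamma\le\varepsilon s^2/4$.* By averaging, the closed neighborhood of some $v\in S^*$ differs from $S^*$ in $j\le2\gamma/s$ vertices. Guess $v$ and $j$. Starting from this neighborhood, flip the $j$ vertices whose individual flips are best. Any two flips interact by $\pm1$, so the error is at most $j^2\le\varepsilon\gamma$.

*Case $\gamma\ge s^2/\varepsilon$.* Guess $s$ and ignore the term $2|E[S]|\le s^2\le\varepsilon\gamma$. The remaining objective is linear.

*Otherwise*, the degrees in $S^*$ sum to at most $3s^2/\varepsilon$. Let $W$ be the union of the neighborhoods of $r=\lceil48/\varepsilon^2\rceil$ independent uniform vertices of $S^*$. Then $\mathbb E|W|\le3rs/\varepsilon$. If $d_v$ is the degree of $v$ inside $S^*$, the expected size of $E[S^*]\setminus E[W]$ is at most $\sum_{v\in S^*}d_v(1-d_v/s)^r\le s^2/r$.

Guess a sample for which both quantities are within three times these bounds. Replacing $E[S]$ by $E[S\cap W]$ never lowers the objective, and raises it at $S^*$ by at most $6s^2/r\le\varepsilon\gamma/2$.

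Apply Lemma 5.1 to the graph $(V,E[W])$, with $R$ the partition into singletons, $N=s$ and accuracy $\varepsilon^2/8$. Each vertex $v$ may keep its own label for free, or take one common label at cost $\frac12\deg v-q_v$. Let $S$ be the set that takes the common label. The further error is at most $\varepsilon\gamma/2$, which proves (10).

Now apply the ellipsoid method [GLS88] to the system
$$\lambda\ge0,\qquad q(V)-\lambda k\ge(1+2\varepsilon)\mathrm{OPT},\qquad q(S)-\lambda\le\gamma(S)\quad(S\ne\emptyset).$$
If the first two constraints hold, some optimal cluster $S^*$ has $q(S^*)-\lambda>(1+\varepsilon)\gamma(S^*)$. Then (10) supplies a violated constraint of the third kind.

The method therefore finds polynomially many sets that certify infeasibility. By duality, the cluster LP restricted to these sets has value at most $(1+2\varepsilon)\mathrm{OPT}$. ∎

## 6 A $1.99$-Approximation for General $k$

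### 6.1 Using a Constant Number of Extra Clusters

**Lemma 6.1.** *There are an absolute constant $t_0$ and a polynomial-time algorithm that, with high probability, finds a clustering with at most $k+t_0$ clusters and cost at most $1.989\,\mathrm{OPT}$.*

*Proof.* Fix a small $\varepsilon$, and take $t$ and $\mathcal F$ from Lemma 3.5. Let $t_0\ge2t$ be large, and put $m=k+t_0$. Lemmas 5.2 and 4.1 give a $k$-cover $z'$ with $F(z')\le1.9887(1+2\varepsilon)\mathrm{OPT}$. Round it to a partition $R$, and let $P$ be the list of piece sizes.

Consider the members of $\mathcal F$ scaled by powers of two $H$ with $1\le H\le6\sqrt{\mathrm{OPT}/t_0}$. Let $Y$ be the sum of $|Z_f-\mathbb EZ_f|$ over these pairs. Each such $f$ is $3H$-Lipschitz, and $\mathrm{Cost}(z')\le3\,\mathrm{OPT}$. By Lemma 3.4, its term has mean at most $18H\sqrt{\mathrm{OPT}}$. Summing the geometric series, for large $t_0$ we get
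$$\mathbb EY\le\frac{216|\mathcal F|}{\sqrt{t_0}}\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}.$$

The nonnegative variable $X=\mathrm{Cost}(R)+\sum_{uv}\mu(x'_{uv})+Y$ has mean $F(z')+\mathbb EY$. By Markov's inequality, with probability $\Omega(\varepsilon)$,
$$X\le(1.9887+O(\varepsilon))\mathrm{OPT}\le3\,\mathrm{OPT}.$$
Assume that this holds. If $R$ has at most $m$ pieces, we are done.

Otherwise, we bound the water level. Fix an optimal clustering $O$. For each piece independently, choose a uniform member and send the whole piece to that member's cluster in $O$. The expected cost of this assignment is the number of pairs that are together in $O$ but separated in $R$. Each such pair is a disagreement for $O$ or for $R$, so $M_k(P)\le\mathrm{Cost}(R)+\mathrm{OPT}\le4\,\mathrm{OPT}$.

By (2), the water level for $m$ bins satisfies $a^2\le8\,\mathrm{OPT}/t_0$, and clearly $a\ge1$. The pair supplied by Lemma 3.5 is therefore among those counted in $Y$. Lemma 3.3 now gives
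$$M_m(P)\le(1+O(\varepsilon))\Big(\sum_{uv}\mu(x'_{uv})+Y\Big).$$
Merging the pieces with the PTAS of Fact 2.2 yields a clustering of cost at most $(1+O(\varepsilon))X$. This is at most $1.989\,\mathrm{OPT}$ for small $\varepsilon$. We repeat $O(\varepsilon^{-1}\log n)$ times and keep the best result. ∎

### 6.2 Proof of Theorem 2

Let $O$ be an optimal clustering as in the statement. Let $R$ be the $8$-approximation from Fact 2.2, viewed as a labeling with $k$ labels. The two clusterings differ on at most $9\,\mathrm{OPT}$ pairs, so
$$\sum_v|O(v)\triangle R(v)|\le18\,\mathrm{OPT},$$
where $O(v)$ and $R(v)$ are the clusters that contain $v$.

Match a cluster of $O$ with a cluster of $R$ when their intersection contains more than half of each. Give each matched cluster of $O$ the label of its partner. Give the other clusters distinct remaining labels.

A vertex whose two labels differ satisfies $|O(v)\triangle R(v)|\ge|O(v)|/2$. Counting the small clusters separately, the labelings differ on at most
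$$N=\big\lceil(t\delta+36/\delta)\sqrt{\mathrm{OPT}}\,\big\rceil$$
vertices. Since $N^2=\Theta(\mathrm{OPT})$, Lemma 5.1 with $b=0$ and a sufficiently small accuracy parameter returns a $k$-clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$. ∎

### 6.3 Proof of Theorem 1

Let $\delta=1/(40(t_0+1))$, and call a nonempty optimal cluster *small* if it has fewer than $\delta\sqrt{\mathrm{OPT}}$ vertices. We return the better of two solutions:

- that of Theorem 2, with $t=t_0$ and $\varepsilon=1/2$;
- if $k>t_0$, that of Lemma 6.1, run with $k-t_0$ in place of $k$.

Both have at most $k$ clusters. If there are at most $t_0$ small clusters, the first costs at most $1.5\,\mathrm{OPT}$.

Otherwise, merging $t_0+1$ small clusters gives a solution with at most $k-t_0$ clusters and cost at most $(1+\frac1{3200})\mathrm{OPT}$. With high probability, the second solution then costs at most $1.989\,(1+\frac1{3200})\mathrm{OPT}<1.99\,\mathrm{OPT}$. ∎

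## 7 Lower Bound on the Integrality Gap

*Proof of Theorem 3.* As in [CCL+24], let $G$ be the line graph of $K_N$. Take $N$ even and $k=N/2$. Then $|E|=N\binom{N-1}2$. Giving weight $1/2$ to each of the $N$ stars of $K_N$ yields a $k$-cover of cost $|E|/2=(\frac14+o(1))N^3$.

Consider any $k$-clustering, and view each cluster $C$ as a subgraph of $K_N$ with degrees $d_C$. Then
$$\mathrm{Cost}\ge|E|+\sum_C\binom{|C|}2-\sum_C\sum_vd_C(v)^2.$$
Orient each edge of $C$ toward an end of larger $d_C$, breaking ties arbitrarily. Let $i_C$ and $o_C$ be the in-degrees and out-degrees. Since $d_C^2-i_C^2\le2o_Cd_C$,
$$\sum_vd_C(v)^2\le\sum_vi_C(v)^2+2\sum_{uv\in C}\min\{d_C(u),d_C(v)\}\le\sum_vi_C(v)^2+10|C|^{3/2}.$$
The last step holds because at most $2\sqrt{|C|}$ vertices have degree above $\sqrt{|C|}$.

Together, the orientations form a tournament. Its in-degrees $i(v)$ satisfy $\sum_v\binom{i(v)}2\le\binom N3$, and hence $\sum_C\sum_vi_C(v)^2\le N^3/3$.

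Cauchy–Schwarz gives $\sum_C|C|^2\ge\binom N2^2/k=(\frac12-o(1))N^3$. The terms $|C|^{3/2}\le N^{-1/2}|C|^2+N^{1/2}|C|$ are of lower order. Every $k$-clustering therefore costs at least
$$\Big(\frac12+\frac14-\frac13-o(1)\Big)N^3=\Big(\frac5{12}-o(1)\Big)N^3,$$
and the gap is at least $5/3-o(1)$. ∎

## Appendix: Usage of AI

This paper was written by an AI system. The inequalities were derived by direct calculation and have not been checked by a computer or a proof assistant.

## References

- [AAWY98] N. Alon, Y. Azar, G. Woeginger, T. Yadid. Approximation schemes for scheduling on parallel machines. *J. Scheduling*, 1998.
- [ACN08] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.
- [AK27] S. Azizeddin, E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
- [Bar15] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.
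- [BBC04] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.
- [CCL+24] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster linear program for correlation clustering. *STOC*, 2024.
- [CGW05] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *JCSS*, 2005.
- [CLLN23] V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering. *FOCS*, 2023.
- [CLN22] V. Cohen-Addad, E. Lee, A. Newman. Correlation clustering with Sherali-Adams. *FOCS*, 2022.
- [DGR+26] M. Derakhshan, A. Ghasemi, R. Rajaraman, O. Wasim, T. Wilson. Competitive random-order correlation $k$-clustering. arXiv:2609.35555.
- [GG06] I. Giotis, V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2006.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
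- [GS26] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.
- [KS09] M. Karpinski, W. Schudy. Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems. *STOC*, 2009.
- [KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- [LP17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- [LS16] S. Li, O. Svensson. Approximating $k$-median via pseudo-approximation. *SIAM J. Computing*, 2016.
- [vZW09] A. van Zuylen, D. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Math. Oper. Res.*, 2009.
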